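# Zeroth-Order Online Splitting Methods: Minimax Regret and the Price of a Structured Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Online splitting methods, such as the zeroth-order online ADMM (ZOO-ADMM) of Liu, Chen, Chen and Hero, handle a regularizer $\phi(Ax)$ through products with $A$ and $A^\top$. We determine, up to absolute constants, the best regret that a randomized method can attain with $q+1$ loss values and $k$ such products per round, for every dimension $m$ and horizon $T$. Let $\kappa$ be the ratio of the Lipschitz constants of the regularizer and the losses. For $m\ge kT$, the minimax average regret has order $\min\{1,\sqrt{(1+m/q+\kappa/k)/T}\}$. The term $\kappa/k$ is absent from the rate stated for ZOO-ADMM, and no minibatch removes it. We prove the analogous result for strongly convex losses. We also give a one-dimensional example on which the average regret of ZOO-ADMM itself is $\Omega(T^{-1/4})$.

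## 1 Introduction

In regularized online convex optimization, a learner pays a changing loss $f_t(x)$ plus a fixed regularizer. When the proximal map of the regularizer is available, its Lipschitz constant does not affect the leading term of the regret (Duchi et al., 2010). Structured regularizers have the form $\phi(Ax)$, where $\phi$ has a cheap proximal map and $\phi\circ A$ does not. Online ADMM was designed for this case (Wang and Banerjee, 2013; Suzuki, 2013).

Liu et al. (2018) combine linearized online ADMM with random gradient estimates. Their method uses $q+1$ loss values and two matrix-vector products per round, and it reports an exactly feasible point in every round. They state an average regret of $O(\sqrt{(1+m/q)/T})$, with the Lipschitz constant of $\phi$ appearing only in a term of order $1/T$. This would make splitting as good as an exact proximal step.

The analogous statement holds in stochastic optimization (Chen et al., 2014), and the $1/T$ term there is unavoidable (Ouyang and Xu, 2021). For regret, the other guarantees we know of are weaker. Treating $\phi\circ A$ by subgradients gives $\sqrt{(1+m/q+\kappa^2)/T}$. Wang and Banerjee (2013) and Zhang et al. (2019) bound the objective regret and the squared constraint violation of infeasible iterates. This leaves open how the best regret of feasible iterates depends on $\kappa$.

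Three lines of work are closest to ours. Wan et al. (2024) obtain nearly optimal decentralized regret by running accelerated gossip inside blocks of rounds, and our algorithm borrows that design. Aggarwal (2026), Sinha (2026) and Weibel et al. (2026) prove regret lower bounds under a budget of linear minimization calls. Dereziński et al. (2026), Shamir (2026) and Wu and Fang (2026) prove randomized matrix-vector lower bounds for solving one linear system. An online lower bound needs more than this, because the learner reuses all earlier products and has some freedom over which system to solve.

Our contributions are as follows.

- We determine the minimax regret for all $T,m,q,k,\kappa$, with no logarithmic gap, for convex and for strongly convex losses.
- We prove that the cost of splitting persists even if each loss is revealed before the learner plays.
- We give an inversion-free algorithm that replaces $\kappa^2$ by $\kappa/k$.
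- We show that the regret bound stated for ZOO-ADMM fails, even in dimension one.

## 2 Online Splitting: from ADMM to an Oracle Model

We study the problem
$$\min_{x\in\mathcal X,\;y}\ \sum_{t=1}^T\big(f_t(x)+\phi(y)\big)\quad\text{subject to } Ax-y=0,$$
where $\mathcal X\subset\mathbb R^m$ is the Euclidean ball of radius $R$ about the origin. The learner is charged at the feasible pair $(x_t,Ax_t)$. We work with the cumulative regret
$$\mathrm{Reg}_T=\mathbb E\Big[\sum_{t=1}^T\big(f_t(x_t)+\phi(Ax_t)\big)-\min_{x\in\mathcal X}\sum_{t=1}^T\big(f_t(x)+\phi(Ax)\big)\Big].$$
This is $T$ times the quantity in Theorem 1 of Liu et al., with their $B=-I$ and $c=0$.

### 2.1 Background on ZOO-ADMM

Given a gradient estimate $\hat g_t$, step sizes $\eta_t$ and constants $\rho,\alpha>0$, ZOO-ADMM performs
$$\begin{aligned}
x_{t+1}&=\Pi_{\mathcal X}\Big(x_t+\frac{\eta_t}{\alpha}\big(-\hat g_t+A^\top(\lambda_t-\rho(Ax_t-y_t))\big)\Big),\\
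y_{t+1}&=\arg\min_{y\in\mathcal Y}\Big\{\phi(y)+\langle\lambda_t,y\rangle+\frac\rho2\|Ax_{t+1}-y\|^2\Big\},\\
\lambda_{t+1}&=\lambda_t-\rho(Ax_{t+1}-y_{t+1}).
\end{aligned}\tag{1}$$

**Proposition 1.** *Let $m=1$, $A=1$, $\phi(y)=|y|$ and $\mathcal X=\mathcal Y=[-1,1]$. Fix $\rho,\alpha,\eta_1>0$, put $\eta_t=\eta_1/\sqrt t$, and use random directions $\pm1$. There is a fixed sequence of losses $f_t(x)=g_tx$, with $|g_t|\le1$, on which ZOO-ADMM started at zero has $\mathrm{Reg}_T=\Omega(T^{3/4})$.*

**Proof:** See Sec. 7.2. ∎

This contradicts Theorem 1 of Liu et al. Their proof sums an inequality that holds for one fixed multiplier, and then substitutes a multiplier that depends on $t$. The example concerns the per-round iterates, and says nothing against the averaged output.

### 2.2 Motivation of the oracle model

To see whether a different method could attain the stated bound, we keep only the resource limits of (1). The learner knows $\phi$ and all parameters, may randomize, and has unlimited memory and computation. In round $t$ it does the following.

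1. It makes at most $k$ adaptive queries, each of the form $v\mapsto Av$ or $v\mapsto A^\top v$.
2. It plays $x_t\in\mathcal X$.
3. It evaluates $f_t$ at up to $q+1$ adaptively chosen points of $2\mathcal X$.

ZOO-ADMM with a minibatch of $q$ directions is such a learner, with $k=2$.

## 3 Algorithm and Minimax Analysis

We make the following assumptions.

- *Assumption A:* The matrix $A$ has $m$ columns and spectral norm at most $1$. The matrix and the losses may be random, but are independent of the learner's randomness.
- *Assumption B:* Each $f_t$ is convex, smooth and $G_t$-Lipschitz on $2\mathcal X$, with $\mathbb EG_t^2\le L_1^2$. The smoothness constant is unrestricted.
- *Assumption C:* The function $\phi$ is convex and $L_2$-Lipschitz, and $\phi\ge\phi(0)=0$.

The bound on $\|A\|$ is a normalization, since a scalar can be moved into $\phi$. Let $\mathfrak R$ be the infimum over learners of the worst-case value of $\mathrm{Reg}_T$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only. Define
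$$\kappa=\frac{L_2}{L_1},\qquad \tau=\min\Big\{T,\frac mk\Big\},$$
$$\Lambda_0(\Gamma,T)=\min\{T,\sqrt{\Gamma T}\},\qquad \Lambda_1(\Gamma,T)=\Gamma\log\Big(1+\frac T\Gamma\Big).$$

**Theorem 1.** *For all positive integers $T,m,q,k$ and all $L_1,L_2,R>0$,*
$$\mathfrak R\asymp L_1R\,\Big[\Lambda_0\Big(1+\frac mq,\,T\Big)+\Lambda_0\Big(\frac\kappa k,\,\tau\Big)\Big].$$

**Proof:** See Sec. 7.3 for the upper bound and Secs. 7.4–7.7 for the lower bound. ∎

The first term is the familiar cost of zeroth-order feedback (Duchi et al., 2015; Shamir, 2017). The second is the cost of splitting. It stops growing after about $m/k$ rounds, when the learner could have read all of $A$. Whenever $\kappa\ge2k$ and $\tau$ exceeds an absolute constant, our lower bound for this term holds even if all of $f_t$ is revealed at the start of round $t$. Exact gradients and averaging over past observations therefore cannot remove it.

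The upper bound comes from an inexact proximal method whose inner iterations are spread over a block of rounds. Put $s=\lceil\kappa\rceil$, and let $\phi^*$ be the convex conjugate of $\phi$.

> **Subroutine $\mathrm{Prox}(v,\nu)$.** Write $x(\lambda)=\Pi_{\mathcal X}(v-\nu A^\top\lambda)$ and $\alpha_i=2/(i+1)$. Start from $\lambda_0=\zeta_0=0$. For $i=1,\dots,s$, set
> $$\begin{aligned}p_i&=x\big((1-\alpha_i)\lambda_{i-1}+\alpha_i\zeta_{i-1}\big),\\ \zeta_i&=\arg\min_\zeta\big\{\phi^*(\zeta)-\langle Ap_i,\zeta\rangle+\tfrac\nu i\|\zeta-\zeta_{i-1}\|^2\big\},\\ \lambda_i&=(1-\alpha_i)\lambda_{i-1}+\alpha_i\zeta_i.\end{aligned}$$
> Return $\bar x=\frac{2}{s(s+1)}\sum_i i\,p_i$ and $c=x(\lambda_s)$.

This is the accelerated method of Tseng (2008), applied to the dual problem. It uses $2s+1$ products and $s$ proximal steps on $\phi$. The use of two output points follows Solodov and Svaiter (1999).

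> **Algorithm 1.** Input: block length $b$ and step sizes $\eta_j$. Put $\beta=R/T$, $q'=\lceil q/2\rceil$ and $\bar x_1=c_1=S_0=0$. For blocks $j=1,\dots,\lfloor T/b\rfloor$:
>
> 1. In each round $t$ of the block, play $\bar x_j$. Draw independent uniform unit vectors $z_1,\dots,z_{q'}$ and form
> $$\hat g_t=\frac{m}{2\beta q'}\sum_{i=1}^{q'}\big(f_t(\bar x_j+\beta z_i)-f_t(\bar x_j-\beta z_i)\big)z_i.$$
> 2. During the same rounds, compute $(\bar x_{j+1},c_{j+1})=\mathrm{Prox}(c_j-\eta_jS_{j-1},\,b\eta_j)$.
> 3. Let $S_j$ be the sum of the estimates $\hat g_t$ over the block.
>
> Play $0$ in any remaining rounds.

**Proposition 2.** *Suppose $\Gamma=b+m/q\le T$. With $\eta_j=R/(L_1\sqrt{\Gamma T})$, Algorithm 1 has $\mathrm{Reg}_T\lesssim L_1R\,\Lambda_0(\Gamma,T)$. If the losses are $\sigma$-strongly convex and $\eta_j=2/(\sigma(\Gamma+bj))$, it has $\mathrm{Reg}_T\lesssim (L_1^2/\sigma)\Lambda_1(\Gamma,T)$. For $\Gamma>T$, always playing $0$ satisfies both bounds.*

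**Proof:** See Sec. 7.3. ∎

The choice $b=\lceil(2s+1)/k\rceil$ respects the budget and gives $\Gamma\asymp1+m/q+\kappa/k$.

## 4 Regret for Special Cases

We first consider strongly convex losses. Let $\mathfrak R_\sigma$ be the minimax regret when each $f_t$ is also $\sigma$-strongly convex on $2\mathcal X$.

**Theorem 2.** *For all parameter values,*
$$\mathfrak R_\sigma\lesssim\frac{L_1^2}{\sigma}\Big[\Lambda_1\Big(1+\frac mq,\,T\Big)+\Lambda_1\Big(\frac\kappa k,\,\tau\Big)\Big].$$
*The reverse inequality holds for $R=L_1/(4\sigma)$.*

**Proof:** See Secs. 7.3–7.7. ∎

The next two corollaries describe how minibatches interact with splitting.

**Corollary 1.** *If $m\ge kT$, then*
$$\frac{\mathfrak R}{T}\asymp L_1R\,\min\Big\{1,\sqrt{\frac{1+m/q+\kappa/k}{T}}\Big\}.$$

**Proof:** Here $\tau=T$, and $\Lambda_0$ is monotone and subadditive in $\Gamma$. ∎

Minibatches thus stop helping at $q\asymp m/(1+\kappa/k)$. For $q\ge m$ and $k\le\kappa\le kT$, the regret is $R\sqrt{L_1L_2T/k}$, which involves the geometric mean of the two Lipschitz constants.

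**Corollary 2.** *If $q\le k$, then $\mathfrak R\asymp L_1R\,\Lambda_0(1+m/q,T)$, whatever the value of $L_2$.*

**Proof:** We have $\Lambda_0(\kappa/k,\tau)\le\tau\le\min\{T,m/q\}\le\Lambda_0(1+m/q,T)$. ∎

With two-point feedback, therefore, splitting does not change the minimax rate. Its cost appears only when minibatches are used to reduce the dimension factor.

## 5 Application to the Generalized Lasso

For $\ell_1$ regularizers, $\kappa$ grows with the dimension.

**Corollary 3.** *Theorems 1 and 2 remain true when $A$ ranges over $m\times m$ matrices and $\phi$ is fixed to be $\gamma\|\cdot\|_1$, with $L_2=\gamma\sqrt m$.*

**Proof:** See Sec. 7.8. ∎

For example, take $\gamma=L_1=R=1$, $k=2$ and $2T\le m\le T^2$. For every $q\ge m$, the minimax average regret is $\Theta(m^{1/4}/\sqrt T)$. An exact proximal step would give $O(1/\sqrt T)$, while the subgradient bound is $O(\sqrt{m/T})$.

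## 6 Conclusion

The minimax regret of zeroth-order online splitting is the sum of a feedback term and a splitting term. In high dimension, the regularizer must enter the leading term of the regret, and Algorithm 1 attains the optimal dependence. We have not optimized the absolute constants. Our hard losses have a smoothness constant that grows with $\tau$, so the minimax regret under a fixed smoothness bound is not settled here.

## 7 Supplementary Material

### 7.1 Normalization and Key Notation

We rescale so that $L_1=R=1$ and $L_2=\kappa$. The parameter $\sigma$ becomes $\sigma R/L_1$, and $\sigma=0$ denotes the convex case. At $\|x\|=2$ we have $4\sigma\le f_t(x)+f_t(-x)-2f_t(0)\le4G_t$, so $\sigma\le1$.

Write $h(x)=\phi(Ax)$, and let $\Lambda$ stand for $\Lambda_0$ or $\Lambda_1$. Both are nondecreasing and subadditive in each argument, and
$$(\log2)\min\{\Gamma,T\}\le\Lambda(\Gamma,T)\le T.$$
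Matrix norms are spectral unless marked otherwise.

We will use Jensen's formula: if $\omega$ is uniform on the complex unit circle, then
$$\mathbb E\log|z+\omega z'|=\log\max\{|z|,|z'|\}\qquad(z,z'\in\mathbb C).\tag{2}$$
For complex vectors $z,z'$, projecting onto the direction of $z'$ gives $\mathbb E\log\|z+\omega z'\|\ge\log\|z'\|$.

### 7.2 Proof of Proposition 1

In this subsection, constants may depend on $\rho,\alpha,\eta_1$. For linear losses and directions $\pm1$, the gradient estimate is exact. We prescribe a trajectory and solve for the losses. For a small $a>0$, put $\lambda_0=0$ and, for $t\ge1$,
$$\lambda_t=a\sin\big((t-1)^{3/4}\big),\quad x_t=\frac{\lambda_{t-1}-\lambda_t}{\rho},\quad y_t=0,\quad g_t=\lambda_t-\rho x_t-\frac{\alpha}{\eta_t}(x_{t+1}-x_t).$$
Then $|x_t|=O(at^{-1/4})$ and $|x_{t+1}-x_t|=O(at^{-1/2})$. Fix $a$ so small that $|\lambda_t|,|x_t|,|g_t|\le1$ for all $t$.

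The first and third updates in (1) hold by construction. The second holds because $y=0$ is optimal whenever $|\lambda_t-\rho x_{t+1}|\le1$, and this quantity equals $|\lambda_{t+1}|$.

The regret against $0$ is $\sum_t|x_t|+\sum_tg_tx_t$. The argument of the sine advances by at most $1$ per round and covers order $T^{3/4}$ periods. Hence $\sum_t|x_t|=\Omega(T^{3/4})$. For the second sum, use
$$\lambda_tx_t=\frac{\lambda_{t-1}^2-\lambda_t^2}{2\rho}-\frac\rho2x_t^2,\qquad 2x_t(x_{t+1}-x_t)=x_{t+1}^2-x_t^2-(x_{t+1}-x_t)^2.$$
Both $\sum_tx_t^2$ and $\sum_t\sqrt t\,(x_{t+1}-x_t)^2$ are $O(\sqrt T)$. Summation by parts gives $\sum_t\sqrt t\,(x_{t+1}^2-x_t^2)=O(\log T)$. Thus $\sum_tg_tx_t=O(\sqrt T)$. ∎

### 7.3 Proof of the Upper Bounds

**Lemma 1.** *The output $(\bar x,c)$ of $\mathrm{Prox}(v,\nu)$ satisfies, for every $x\in\mathcal X$,*
$$h(\bar x)-h(x)\le\frac{\|x-v\|^2-\|\bar x-v\|^2-\|x-c\|^2}{2\nu}+2\nu.$$
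*In particular, $\|\bar x-c\|\le2\nu$.*

**Proof.** Let $\psi(\lambda)=\max_{x\in\mathcal X}\{-\langle\lambda,Ax\rangle-\|x-v\|^2/(2\nu)\}$ and $D=\psi+\phi^*$. The maximizer is $x(\lambda)$, so $\nabla\psi(\lambda)=-Ax(\lambda)$ is $\nu$-Lipschitz. The tangent to $\psi$ at the point used in step $i$ is
$$\psi_i(\lambda)=-\langle\lambda,Ap_i\rangle-\|p_i-v\|^2/(2\nu).$$
Smoothness, convexity and $\nu\alpha_i/2\le\nu/i$ give the first inequality below. The definition of $\zeta_i$ gives the second, for every $\lambda$:
$$\begin{aligned}D(\lambda_i)&\le(1-\alpha_i)D(\lambda_{i-1})+\alpha_i\Big[\psi_i(\zeta_i)+\phi^*(\zeta_i)+\frac\nu i\|\zeta_i-\zeta_{i-1}\|^2\Big]\\&\le(1-\alpha_i)D(\lambda_{i-1})+\alpha_i\Big[\psi_i(\lambda)+\phi^*(\lambda)+\frac\nu i\big(\|\lambda-\zeta_{i-1}\|^2-\|\lambda-\zeta_i\|^2\big)\Big].\end{aligned}$$
Multiply by $i(i+1)/2$ and sum. Take $\lambda\in\partial\phi(A\bar x)$, so that $\|\lambda\|\le\kappa\le s$. Convexity of the squared norm yields
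$$D(\lambda_s)\le-h(\bar x)-\frac{\|\bar x-v\|^2}{2\nu}+2\nu.$$
On the other hand, Fenchel's inequality and strong convexity in $x$ give
$$h(x)+\frac{\|x-v\|^2}{2\nu}\ge\langle\lambda_s,Ax\rangle-\phi^*(\lambda_s)+\frac{\|x-v\|^2}{2\nu}\ge-D(\lambda_s)+\frac{\|x-c\|^2}{2\nu}.$$
These two displays prove the first claim. Taking $x=\bar x$ proves the second. ∎

**Proof of Proposition 2.** Condition on the instance, and let $x^\circ$ minimize the total loss. Playing $0$ costs at most $G_t$ in regret in round $t$, which handles $\Gamma>T$. Comparing $x^\circ$ with $0$ gives $Th(x^\circ)\le\sum_tG_t$, so $\mathbb Eh(x^\circ)\le1$.

The estimate $\hat g_t$ is unbiased for the gradient of the average of $f_t$ over balls of radius $\beta$ (Flaxman et al., 2005). This average is $G_t$-Lipschitz, $\sigma$-strongly convex, and within $\beta G_t$ of $f_t$.

We bound the variance as in Shamir (2017). The function $z\mapsto(f_t(x+\beta z)-f_t(x-\beta z))/(2\beta)$ is odd and $G_t$-Lipschitz. Its second moment on the sphere is at most $2G_t^2/m$, by the Poincaré inequality for $m\ge2$ and trivially for $m=1$. So $\hat g_t$ has variance at most $4mG_t^2/q$. Averaging over the instance gives $\mathbb E\|S_j\|^2\le b^2+4bm/q\le4b\Gamma$.

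With $J=\lfloor T/b\rfloor$, it follows that
$$\mathrm{Reg}_T\le\mathbb E\sum_{j=1}^J\Big[\langle S_j,\bar x_j-x^\circ\rangle+b\big(h(\bar x_j)-h(x^\circ)\big)-\frac{\sigma b}2\|\bar x_j-x^\circ\|^2\Big]+b+2.\tag{3}$$

For the analysis, also perform step 2 for $j=J+1$. Put $D_j=\|\bar x_{j+1}-c_j\|$. Lemma 1 gives
$$\langle S_{j-1},\bar x_{j+1}-x^\circ\rangle+b\big(h(\bar x_{j+1})-h(x^\circ)\big)\le\frac{\|c_j-x^\circ\|^2-\|c_{j+1}-x^\circ\|^2-D_j^2}{2\eta_j}+2\eta_jb^2.\tag{4}$$
Both step-size schedules satisfy $\eta_{j+1}\le\eta_j\le2\eta_{j+1}$ and $\sigma b\eta_j\le2$. Hence $\|\bar x_{j+1}-c_{j+1}\|\le2b\eta_j$ and $\|\bar x_j-c_j\|\le4b\eta_j$. Therefore
$$\langle S_j,\bar x_j-\bar x_{j+2}\rangle\le\|S_j\|(6b\eta_j+D_j+D_{j+1})\le\eta_j(5\|S_j\|^2+3b^2)+\frac{D_j^2}{4\eta_j}+\frac{D_{j+1}^2}{4\eta_{j+1}},$$
$$-\frac{\sigma b}{2}\|\bar x_j-x^\circ\|^2\le-\frac{\sigma b}4\|c_j-x^\circ\|^2+16\eta_jb^2.$$

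Sum (4) over $j\le J+1$ and substitute these estimates into (3). The terms $D_j^2$ are absorbed. Shifting the index in the sum of the $h$ terms costs at most $bh(x^\circ)$, since $h\ge0$ and $h(\bar x_1)=0$. The missing strong convexity term for $j=J+1$ costs at most $\sigma b\le b$. With the convention $1/\eta_0=0$, we obtain
$$\mathrm{Reg}_T\le\sum_{j=1}^{J+1}\Big(\frac1{2\eta_j}-\frac1{2\eta_{j-1}}-\frac{\sigma b}4\Big)\mathbb E\|c_j-x^\circ\|^2+O\Big(b+b\Gamma\sum_{j=1}^{J+1}\eta_j\Big).$$
For $\sigma=0$, this is $O(\sqrt{\Gamma T})$. For $\sigma>0$, the first sum is at most $\sigma\Gamma/4$, and $b\sum_j\eta_j\le(2/\sigma)\log(1+2T/\Gamma)$. Since $b\le\Gamma\le T$ and $\sigma\le1$, the second claim follows. ∎

**Upper bounds in Theorems 1 and 2.** During the first $\min\{T,\lceil2m/k\rceil\}\le2\tau+1$ rounds, spend every second product on reading a column of $A$. Use the other products for the method of Proposition 2, with $b=\lceil(4s+2)/k\rceil\le7+4\kappa/k$. If rounds remain, $A$ is now known, and we restart with $b=1$.

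The total regret is at most the sum of the regrets on the two segments. Up to a constant, and a factor $1/\sigma$ in Theorem 2, this sum is at most
$$\Lambda\Big(7+\frac mq+\frac{4\kappa}k,\ \min\{T,2\tau+1\}\Big)+\Lambda\Big(1+\frac mq,T\Big)\lesssim\Lambda\Big(1+\frac mq,T\Big)+\Lambda\Big(\frac\kappa k,\tau\Big).\qquad∎$$

### 7.4 Lower Bound for the Feedback Term

This part is a standard estimation argument. Take $A=0$ and
$$f_t(x)=\frac\mu2\|x\|^2-\langle\mu\theta+\xi_t,x\rangle,\qquad 0<\mu\le\tfrac14,$$
with independent $\xi_t\sim N(0,I/(16m))$. The coordinates of $\theta$ are independent, with density $\sqrt m\cos^2(\pi\sqrt m\,z/2)$ on $|z|\le1/\sqrt m$. Then $\theta\in\mathcal X$, Assumption B holds, and $\mathrm{Reg}_T\ge\frac\mu2\sum_t\mathbb E\|x_t-\theta\|^2$.

We may assume that each round measures $\mu\theta+\xi_t$ along $p=\min\{q+1,m\}$ adaptively chosen orthonormal directions. Given $\theta$ and the past, a measurement along $e$ has law $N(\mu\langle e,\theta\rangle,1/(16m))$. The Fisher information matrix $\mathcal I$ before round $t$ therefore has trace $16m\mu^2p(t-1)$.

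Each prior coordinate has Fisher information $\pi^2m$. The van Trees inequality (Gill and Levit, 1995) bounds the mean squared error in coordinate $i$ below by $1/(\pi^2m+\mathbb E\mathcal I_{ii})$. Summing over coordinates and using convexity of $z\mapsto 1/z$, we get
$$\mathrm{Reg}_T\ge\frac\mu2\sum_{t=0}^{T-1}\frac1{\pi^2+16\mu^2t/\Gamma},\qquad \Gamma=\frac mp\ge\frac{1+m/q}3.$$
The choice $\mu=\frac14\min\{1,\sqrt{\Gamma/T}\}$ gives order $\Lambda_0(\Gamma,T)$. The choice $\mu=\sigma=\frac14$ gives order $\Lambda_1(\Gamma,T)$. ∎

### 7.5 The Effect of One Matrix-Vector Product

Fix an integer $\ell\ge2$, and put $\delta=\ell^{-1/2}$ and $r=\sqrt{1-\delta^2}$. Let $U$ be a Haar-distributed unitary matrix on $\mathbb C^n$. An algorithm adaptively queries $U$ and its adjoint $U^*$, and may receive side information independent of $U$. We show that one query can only slightly shrink a Gram determinant built from residuals of the system $I-rU$.

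After $i$ queries, the algorithm knows $U$ on a subspace $V_i$, with image $W_i=UV_i$. We may assume that each query is a unit vector $v\perp V_i$ sent to $U$, or a unit vector $o\perp W_i$ sent to $U^*$. Either way it produces a new pair with $o=Uv$, and $\dim V_i=i$.

By invariance and induction, the restriction $U:V_i^\perp\to W_i^\perp$ is Haar distributed given the past. (Dereziński et al., 2026, Theorem 3.1, use the real one-sided version of this fact.) The response is thus uniform on the unit sphere of $W_i^\perp$ or $V_i^\perp$, respectively.

Let $Q_i$ be the orthogonal projector onto $V_i$, and define
$$U_i=UQ_i,\qquad K_i=(I-rU_i)^{-1},\qquad C_i=(I-Q_i)K_i.$$
Let $\Theta_i:W_i^\perp\to V_i^\perp$ be the restriction of $C_i$. Up to normalization, it is the characteristic function of a partial isometry (Sz.-Nagy and Foias, 1970). We prove the properties we need directly.

We have $U_{i+1}=U_i+ov^*$, and the conditional law of $ov^*$ is invariant under multiplication by unit scalars. When taking expectations, we may therefore write $U_{i+1}=U_i+\omega ov^*$ with an independent uniform phase $\omega$. Put $\xi=rC_io$. Since $v^*K_i=v^*C_i$, the Sherman–Morrison formula gives
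$$K_{i+1}=K_i+\frac{\omega rK_iov^*K_i}{1-\omega v^*\xi},\qquad C_{i+1}=\Big(I-\frac{(v-\omega\xi)v^*}{1-\omega v^*\xi}\Big)C_i.\tag{5}$$

**Lemma 2.**

(a) *$\|C_i\|\le1/\delta$, and $C_i(I-rU)w=0$ for $w\in V_i$.*

(b) *$\|\Theta_i\|\le1$. In particular, $\|\xi\|\le r<1$.*

(c) *$\mathbb E\,C_i^*C_i\preceq I$.*

(d) *$\mathbb E\log|\det\Theta_i|\ge i\log r$.*

**Proof.** (a) By Cauchy–Schwarz, $\|(I-rU_i)y\|\ge\|y\|-r\|Q_iy\|\ge\delta\|(I-Q_i)y\|$ for every $y$. For $w\in V_i$, we have $K_i(I-rU)w=w$.

(b) Let $o\perp W_i$ and $y=K_io$. Then $y=o+rU_iy$ is an orthogonal sum. Hence $\|(I-Q_i)y\|^2=\|o\|^2-\delta^2\|Q_iy\|^2$.

(c) Averaging (5) over $\omega$ gives $\mathbb EK_{i+1}=\mathbb EK_i$, so $\mathbb EK_i=I$. Moreover,
$$C_i^*C_i\preceq K_i^*(I-r^2Q_i)K_i=K_i+K_i^*-I.$$

(d) Let the columns of $B$ be an orthonormal basis of $V_i$, and put $H=B^*UB$. In the bases $B$ and $UB$, the block of $I-rU_i$ from $V_i$ to $W_i$ is $H^*-rI$. The complementary block of the inverse is $\Theta_i$. Jacobi's identity for complementary minors gives
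$$|\det\Theta_i|=\frac{|\det(H-rI)|}{|\det(I-rU_i)|}=r^i\,\frac{|\det(I-r^{-1}U_i)|}{|\det(I-rU_i)|}.$$
For each $z$, the determinant $\det(I-zU_{i+1})$ is affine in $\omega$, with constant term $\det(I-zU_i)$. By (2) and induction, $\mathbb E\log|\det(I-zU_i)|\ge0$. Equality holds for $z=r$, because consecutive determinants then have ratio $1-\omega v^*\xi$ with $|v^*\xi|<1$. ∎

Write $\mathrm{gr}(M)=\det(M^*M)$ for the Gram determinant.

**Lemma 3.** *Let $X$ and $Y$ be bounded matrices with $p$ columns, determined before query $i+1$. If $i+p\le n/2$, then*
$$\mathbb E\log\mathrm{gr}\begin{pmatrix}C_{i+1}X\\Y\end{pmatrix}\ge\mathbb E\log\mathrm{gr}\begin{pmatrix}C_iX\\Y\end{pmatrix}-\frac2{\ell-1}-\frac{2p}n.$$

**Proof.** Call the two stacked matrices $M'$ and $M$. We may assume that $M$ has full column rank almost surely, since otherwise the right side is $-\infty$. Pad $v$ and $\xi$ with zeros. By (5), $M'=(I-av^*)M$, where $a=(v-\omega\xi)/(1-\omega v^*\xi)$ and $v^*a=1$.

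Let $B$ be an orthonormal basis of the range of $M$. Put $\Pi=I-BB^*$, $y=B^*v$ and $e=B^*a$. The matrix determinant lemma gives
$$\frac{\mathrm{gr}(M')}{\mathrm{gr}(M)}=\det\big((I-ey^*)^*(I-ey^*)+\|\Pi a\|^2yy^*\big)=|1-y^*e|^2+\|y\|^2\|\Pi a\|^2.$$
Set $\mu=\|\Pi v\|^2$, $\nu=\|\Pi\xi\|^2$ and $\chi=v^*\Pi\xi$. Substituting $1-y^*e=v^*\Pi a$ and $\|y\|^2=1-\mu$ yields
$$\frac{\mathrm{gr}(M')}{\mathrm{gr}(M)}=\frac{|1-\omega\chi|^2-(1-\mu)(1-\nu)}{|1-\omega v^*\xi|^2}.$$
For $\mu>0$, the numerator equals
$$\frac{|\mu-\omega\chi|^2}{\mu}+(1-\mu)\Big(\nu-\frac{|\chi|^2}\mu\Big)\ \ge\ \frac{|\mu-\omega\chi|^2}{\mu},$$
by Cauchy–Schwarz. The numerator is symmetric in $\mu$ and $\nu$, and $\nu\le1$, so the same bound holds with $\nu$ in place of $\mu$. By (2),
$$\mathbb E_\omega\log\frac{\mathrm{gr}(M')}{\mathrm{gr}(M)}\ge\log\max\{\mu,\nu\}.\tag{6}$$
The algorithm chooses only one of $v$ and $o$. We apply (6) through the other, which is random.

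Suppose the query is to $U$. Then $o$ is uniform on a complex sphere in dimension $d=n-i$, and $\nu=r^2\|\Pi\Theta_io\|^2$. Let $1\ge s_1\ge\dots\ge s_d$ be the singular values of $\Theta_i$. The map $\Pi\Theta_i$ differs from $\Theta_i$ by rank at most $p$. In its right singular basis, therefore,
$$\|\Pi\Theta_io\|^2\ge\sum_{l\le d-p}s_{l+p}^2|o_l|^2.$$
The variable $\Upsilon=\sum_{l\le d-p}|o_l|^2$ has the $\mathrm{Beta}(d-p,p)$ law, so $\mathbb E\log\Upsilon=-\sum_{l=d-p}^{d-1}1/l\ge-p/(d-p)$. Each weight $|o_l|^2/\Upsilon$ has mean $1/(d-p)$. Concavity of the logarithm and $s_l\le1$ give
$$\mathbb E_o\log\nu\ge\log r^2+\frac{\log|\det\Theta_i|^2-p}{d-p}.$$
By Lemma 2(d) and $i\le n/2\le d-p$, we obtain $\mathbb E\log\nu\ge2\log r^2-2p/n$. Finally, $\log r^2\ge-1/(\ell-1)$.

If the query is to $U^*$, then $v$ is uniform. The same calculation, with the inclusion of $V_i^\perp$ in place of $\Theta_i$, gives $\mathbb E\log\mu\ge-2p/n$. ∎

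### 7.6 Tracking a Target in the Null Space

Let $F:\mathbb C^N\to\mathbb C^n$ be the inclusion of the first $N$ coordinates. For $x=(u,w)\in\mathbb C^N\times\mathbb C^n$, define
$$Ax=\tfrac13\big((I-rU)w-\delta Fu\big).\tag{7}$$
Then $\|A\|\le1$. Regard $A$ as a real matrix. A product with $A$ or $A^\top$ can be simulated by one query to $U$ or $U^*$.

Fix $a_1\ge\dots\ge a_N>0$. The target $\theta\in\mathbb C^N$ has coordinates $\theta_j=a_j\omega_j$, where the phases $\omega_j$ are uniform and independent of each other and of $U$. Let $P_j$ project onto the first $j$ coordinates, with $P_0=0$, and put
$$\mathrm{res}_j(x)=\|P_j(u-\theta)\|+3\ell\|Ax\|.$$

**Lemma 4.** *Let $n\ge12N\ell$. Suppose that in phase $j=1,\dots,N$ an algorithm is told $\theta_j$, makes at most $\ell$ products, and outputs a point $x^j$ at some time during the phase. Then*
$$\sum_{j=1}^N\mathbb E\,\mathrm{res}_j(x^j)\ge e^{-4}\sum_{j=1}^Na_j.$$

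**Proof.** At the end of phase $j$, add a query to $U$ at the $w$-component of $x^j$. Pad with further queries so that the phase ends after exactly $i_j=j(\ell+1)$ queries in total. Define
$$M_{i,j}=\begin{pmatrix}C_iF&0\\P_j&P_j\theta\end{pmatrix},\qquad\Psi_j=\det\big(F^*C_{i_j}^*C_{i_j}F+P_j\big),$$
$$d_j^2=\min_u\big\{\|C_{i_j}Fu\|^2+\|P_j(u-\theta)\|^2\big\}.$$
Note that $\Psi_0=1$. The number $d_j$ is the distance from the last column of $M_{i_j,j}$ to the span of the others. Hence $\mathrm{gr}(M_{i_j,j})=d_j^2\Psi_j$.

For $x^j=(u,w)$ we have $w\in V_{i_j}$. Lemma 2(a) gives $\delta\|C_{i_j}Fu\|=3\|C_{i_j}Ax^j\|\le3\|Ax^j\|/\delta$. Therefore $\mathrm{res}_j(x^j)\ge d_j$.

*Revealing a coordinate.* By Cauchy–Binet, $\mathrm{gr}(M_{i_{j-1},j})$ is the squared norm of the vector of maximal minors. This vector is affine in $\omega_j$, which is independent of the past and occurs only in row $n+j$ of the last column. Expanding along that entry shows that the coefficient of $\omega_j$ has squared norm $a_j^2\Psi_{j-1}$. By the vector form of (2),
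$$\mathbb E\log\mathrm{gr}(M_{i_{j-1},j})\ge\log a_j^2+\mathbb E\log\Psi_{j-1}.$$

*Making the queries.* Apply Lemma 3 with $p=N+1$ to the $\ell+1$ queries of the phase. This is allowed because $i_N+N+1\le3N\ell\le n/2$. The total decrease is at most
$$(\ell+1)\Big(\frac2{\ell-1}+\frac{2(N+1)}n\Big)\le6.5.$$
We conclude that
$$\mathbb E\log(d_j/a_j)^2+\mathbb E\log\Psi_j\ge\mathbb E\log\Psi_{j-1}-6.5.$$
Both $d_j$ and $\Psi_j$ are bounded above, so induction shows that all these expectations are finite.

*Summing.* Concavity of $\log\det$ and Lemma 2(c) give $\mathbb E\log\Psi_J\le\log\det(I+P_J)=J\log2$. Telescoping, for every $J\le N$,
$$\sum_{j\le J}\big(\mathbb E\log(d_j/a_j)+4\big)\ge0.$$
Since the $a_j$ are nonincreasing, summation by parts gives $\sum_ja_j\big(\mathbb E\log(d_j/a_j)+4\big)\ge0$. The inequality $e^z\ge1+z$ gives $d_j\ge e^{-4}a_j\big(5+\log(d_j/a_j)\big)$. Taking expectations and summing proves the lemma. ∎

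The null space of (7) is $\{(u,Zu):u\in\mathbb C^N\}$, where $Z=\delta(I-rU)^{-1}F$. The next lemma shows that $Z$ is nearly an isometry, which will control the norm of the comparator.

**Lemma 5.** *Let $\Delta=Z^*Z-I$. For every fixed unit vector $e$, we have $\mathbb E(e^*\Delta e)^2\le4\ell/n$. Also, $\mathbb E\|\Delta\|\le N\sqrt{8\ell/n}$.*

**Proof.** The Neumann series gives $\Delta=\sum_{i\ge1}r^iF^*(U^i+U^{-i})F$. Put $v=Fe$. Distinct powers of $U$ are uncorrelated by phase invariance, so
$$\mathbb E(e^*\Delta e)^2=2\sum_{i\ge1}r^{2i}\,\mathbb E|v^*U^iv|^2.$$
By conjugation invariance we may average over a uniform unit vector $v$. This gives
$$\mathbb E|v^*U^iv|^2=\frac{n+\mathbb E|\operatorname{tr}U^i|^2}{n(n+1)}\le\frac2n,$$
where we used $\mathbb E|\operatorname{tr}U^i|^2=\min\{i,n\}$ (Diaconis and Evans, 2001). The first claim follows from $\sum_{i\ge1}r^{2i}\le\ell$.

By polarization, the real and imaginary parts of each entry of $\Delta$ have second moment at most $4\ell/n$. Hence $\mathbb E\|\Delta\|_F^2\le8N^2\ell/n$. ∎

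### 7.7 Lower Bound for the Splitting Term

Let $c_0=10^7$. If $\kappa<2k$ or $\tau<2c_0$, then $\Lambda(\kappa/k,\tau)\lesssim\Lambda(1,T)$, and Sec. 7.4 suffices. Otherwise put
$$b=\Big\lfloor\min\Big\{\frac\kappa k,\frac\tau{c_0}\Big\}\Big\rfloor\ge2,\qquad\ell=kb\le\kappa,\qquad n=\Big\lfloor\frac m4\Big\rfloor\ge\frac{k\tau}5.$$
We will choose $N$ with $1\le N\le\tau/(c_0b)$. Then $Nb\le T$, $n\ge2\cdot10^6N\ell$ and $2(N+n)\le m$. Pad (7) with zeros to a real $m\times m$ matrix, and take $\phi=\kappa\|\cdot\|$.

Divide the first $Nb$ rounds into $N$ phases of length $b$. Let $\sigma=0$ for Theorem 1 and $\sigma=\frac14$ for Theorem 2. In phase $j$, use the loss
$$f_t(x)=\frac12\|P_j(u-\theta)\|+\frac\sigma2\|x\|^2.$$
The comparator $x^\circ\in\mathcal X$ will be either $(\theta,Z\theta)$ or $0$, so $h(x^\circ)=0$. After round $Nb$, use $f_t(x)=\frac\sigma2\|x-x^\circ\|^2$. These later rounds contribute nonnegative regret against $x^\circ$.

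All the losses are $1$-Lipschitz on $2\mathcal X$. To make them smooth, replace the first norm by $\sqrt{\varepsilon^2+\|\cdot\|^2}$. This changes the regret of any sequence of plays by at most $\varepsilon T$, and $\varepsilon>0$ is arbitrary. We therefore compute with $\varepsilon=0$.

Reveal $\theta_j$ at the start of phase $j$, which tells the learner the entire current loss. Since $\kappa\ge\ell$,
$$\tfrac12\|P_j(u-\theta)\|+h(x)\ge\tfrac13\mathrm{res}_j(x).\tag{8}$$
Applying Lemma 4 to each of the $b$ positions within a phase gives
$$\sum_{j=1}^N\ \sum_{t\text{ in phase }j}\mathbb E\,\mathrm{res}_j(x_t)\ge e^{-4}\,b\sum_{j=1}^Na_j.\tag{9}$$

**Convex losses.** Take $N=\lfloor\tau/(c_0b)\rfloor$ and $a_j=a=(3N)^{-1/2}$. Let $x^\circ=(\theta,Z\theta)$ if this point lies in $\mathcal X$, and $x^\circ=0$ otherwise.

The squared norm of $(\theta,Z\theta)$ is $(2+e^*\Delta e)/3$, where $e=\theta/\|\theta\|$ is independent of $U$. By Lemma 5, it exceeds $1$ with probability at most $4\ell/n\le2\cdot10^{-6}/N$. The comparator loses at most $a\sqrt N/2$ per round on that event, and nothing otherwise. By (8) and (9),
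$$\mathrm{Reg}_T\ge bNa\Big(\frac{e^{-4}}3-10^{-6}\Big)\gtrsim b\sqrt N\gtrsim\sqrt{b\tau}\gtrsim\Lambda_0\Big(\frac\kappa k,\tau\Big).$$
Together with Sec. 7.4, this proves Theorem 1.

**Strongly convex losses.** Take $N=\lfloor(\tau/(c_0b))^{1/4}\rfloor$ and $a_j=a/j$, with $a=1/200$. Then $n\ge2\cdot10^6N^4\ell$, $\|\theta\|\le2a$ and $\|\theta-P_j\theta\|^2\le a^2/j$. Let $x^\circ=(\theta,Z\theta)$ if $\|\Delta\|\le1$, and $x^\circ=0$ otherwise. In both cases $x^\circ\in\mathcal X$.

We must bound what the learner can gain from the quadratic term. Suppose $\|\Delta\|\le1$, so that $\|Z\|\le\sqrt2$. Put $y=(P_j\theta,ZP_j\theta)$. Every $x\in\mathcal X$ satisfies $\|w-Zu\|\le3\|Ax\|/(1-r)\le6\ell\|Ax\|$. Hence
$$\begin{aligned}\langle x,y\rangle&=\operatorname{Re}\big[u^*(2I+\Delta)P_j\theta+(w-Zu)^*ZP_j\theta\big]\\&\ge2\|P_j\theta\|^2-3\|\theta\|\,\mathrm{res}_j(x)-\|\Delta\|\|\theta\|.\end{aligned}$$
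We also have $\|y\|^2\le2\|P_j\theta\|^2+\|\Delta\|\|\theta\|^2$ and $\|x^\circ\|^2\le(2+\|\Delta\|)\|\theta\|^2$. Using $\|x\|^2\ge2\langle x,y\rangle-\|y\|^2$, we get
$$\|x^\circ\|^2-\|x\|^2\le\frac{2a^2}j+12a\,\mathrm{res}_j(x)+8a\|\Delta\|.$$
By (8), the regret against $x^\circ$ in a round of phase $j$ is therefore at least
$$\frac14\mathrm{res}_j(x_t)-\frac{a^2}{4j}-a\|\Delta\|.$$
This bound also holds when $\|\Delta\|>1$, because then $x^\circ=0$ has loss at most $a$.

Let $H_N=\sum_{j\le N}1/j$. Lemma 5 gives $4N\,\mathbb E\|\Delta\|\le0.01$, while $e^{-4}-a>0.013$. By (9),
$$\mathrm{Reg}_T\ge\frac{ab}4\big[(e^{-4}-a)H_N-4N\,\mathbb E\|\Delta\|\big]\gtrsim bH_N\gtrsim b\log\Big(1+\frac\tau b\Big)\gtrsim\Lambda_1\Big(\frac\kappa k,\tau\Big).$$
The last step uses $b\asymp\min\{\kappa/k,\tau\}$. Together with Sec. 7.4, this proves Theorem 2. ∎

### 7.8 Proof of Corollary 3

The upper bounds and Sec. 7.4 apply to every admissible $\phi$. Kashin's theorem (1977) provides an absolute constant $c>0$ and a subspace of $\mathbb R^m$ of dimension $\lfloor m/2\rfloor$ on which $\|y\|_1\ge c\sqrt m\,\|y\|$.

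Compose the map (7) with a fixed linear isometry $\iota$ from $\mathbb R^{2n}$ into this subspace. The regularizer $h(x)=\kappa\|\iota Ax\|_1/\sqrt m$ vanishes on the null space of $A$ and is at least $c\kappa\|Ax\|$. These are the only properties of $h$ used in Sec. 7.7, so that proof applies with $c\kappa$ in place of $\kappa$. ∎

## References

- V. Aggarwal (2026). Sharp oracle-regret tradeoffs for projection-free online convex optimization. arXiv:2610.00254.
- Y. Chen, G. Lan and Y. Ouyang (2014). Optimal primal-dual methods for a class of saddle point problems. *SIAM J. Optim.* 24.
- M. Dereziński, E. N. Epperly and R. A. Meyer (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- P. Diaconis and S. N. Evans (2001). Linear functionals of eigenvalues of random matrices. *Trans. Amer. Math. Soc.* 353.
- J. Duchi, M. Jordan, M. Wainwright and A. Wibisono (2015). Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inf. Theory* 61.
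- J. Duchi, S. Shalev-Shwartz, Y. Singer and A. Tewari (2010). Composite objective mirror descent. *COLT*.
- A. Flaxman, A. Kalai and H. B. McMahan (2005). Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*.
- R. Gill and B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- B. S. Kashin (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41.
- S. Liu, J. Chen, P.-Y. Chen and A. O. Hero (2018). Zeroth-order online alternating direction method of multipliers: convergence analysis and applications. *AISTATS*. arXiv:1710.07804.
- Y. Ouyang and Y. Xu (2021). Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.* 185.
- O. Shamir (2017). An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR* 18.
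- O. Shamir (2026). A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.
- M. Sinha (2026). Lower bounds for linear-oracle online learning. arXiv:2609.38375.
- M. Solodov and B. Svaiter (1999). A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Anal.* 7.
- T. Suzuki (2013). Dual averaging and proximal gradient descent for online alternating direction multiplier method. *ICML*.
- B. Sz.-Nagy and C. Foias (1970). *Harmonic Analysis of Operators on Hilbert Space*. North-Holland.
- P. Tseng (2008). On accelerated proximal gradient methods for convex-concave optimization. Manuscript.
- Y. Wan et al. (2024). Optimal and efficient algorithms for decentralized online convex optimization. arXiv:2402.09173.
- H. Wang and A. Banerjee (2013). Online alternating direction method (longer version). arXiv:1306.3721.
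- J. Weibel, P. Gaillard, W. Koolen and A. Taylor (2026). An $\Omega(T^{3/4})$ lower bound for projection-free online learning with linear minimization oracles. arXiv:2610.37845.
- W. Wu and C. Fang (2026). Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.
- L. Zhang, Y. Zhang and J. Wu (2019). Regrets of an online alternating direction method of multipliers for online composite optimization. arXiv:1904.02862.
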